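\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{Learning Latent Factors at the Minimax Rate without the Rank Condition on Diversified Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diversified projection of Fan and Liao recovers the factor space from a short, serially correlated panel, even when the number of factors is over-estimated. It requires external weights that are correlated with the loadings of every factor. We remove this rank condition by applying covariance differencing to the part of the panel that the projection discards. Under the assumptions of Fan and Liao, our error bound is never larger in order than theirs. If the factors are also not collinear with their own lags and the errors satisfy a standard fourth-moment condition, strong factors are estimated at rate $N^{-1/2}$ with arbitrary weights or with none. This holds for a fixed number of periods and unrestricted stationary serial dependence. For factors of arbitrary and unequal strengths, the rate is determined by an explicit information matrix. We prove a matching minimax lower bound for every weight matrix, every configuration of factor strengths and every degree of serial dependence. The lower bound also covers estimators that use too many factors.
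\end{abstract}

\section{Introduction}

A panel of $N$ units observed over $T$ periods follows a factor model if
\begin{equation}\label{model}
x_t=Bf_t+u_t,\qquad t=1,\dots,T,
\end{equation}
where $f_t$ collects $r\ge1$ latent factors, $B$ is the $N\times r$ loading matrix and $u_t$ is idiosyncratic noise. In matrix form, $X=BF'+U$. The goal is to estimate $\spn(F)\subset\mathbb R^T$ when only an upper bound $R\ge r$ is known. Principal components are biased when $u_t$ is serially correlated, and are in general inconsistent for fixed $T$ (Bai, 2003).

Fan and Liao (2022) avoid this bias by using $\widehat F=X'W/N$, where $W$ is an exogenous $N\times R$ matrix of weights. Let $H=W'B/N$, and let $\nu_{\min}(H)$ be its $r$th singular value. Their main theorem (Theorem 2.1 there) states that, for stationary data, bounded $R$ and fixed or growing $T$,
\begin{equation}\label{FL}
\|P_{\widehat F}P_F-P_F\|+\|P_{\widehat FM}-P_F\|=O_P\Big(\frac1{\sqrt N\,\nu_{\min}(H)}\Big),
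\end{equation}
where $M$ is an $R\times r$ matrix that depends on the unknown loadings. The theorem requires $H$ to be well conditioned, with $N\nu^2_{\min}(H)\to\infty$. This rank condition asks for outside knowledge about every factor. With two or more factors and i.i.d.\ loadings, it fails for all deterministic weights, even when the factors are strong (Example \ref{ex1}).

We show that stationarity of the noise, which Fan and Liao already assume, can replace that knowledge. Stationarity makes $\E U'U$ a Toeplitz matrix. Subtracting from the $T\times T$ Gram matrix of the data a copy shifted along the diagonal therefore removes the bias, whatever the serial correlation. We apply this operation to the part of $X$ orthogonal to $W$, and combine the result with $\widehat F$. The error is of order $\iota^{-1/2}$, where
\begin{equation}\label{info}
\iota=1+\lambda_{\min}(\cI),\qquad \cI=B'P_WB+(B'M_WB)^2\,(B'M_WB+\zeta I)^{-1}.
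\end{equation}
The noise level $\zeta$ is $1+N/T$ under weak dependence and $N$ under unrestricted serial dependence. The first term of $\cI$ alone gives the rate \eqref{FL}. The second term is the gain.

Write $\mu=\lambda_{\min}(B'P_WB)\asymp N\nu^2_{\min}(H)$ and $\lambda=\lambda_{\min}(B'B)$. The table compares earlier bounds with simple upper bounds for $\iota^{-1/2}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Method & Error bound\\
\hline
Diversified projection (Fan and Liao, 2022) & $\mu^{-1/2}$\\
Principal components (Bai and Ng, 2023) & $\lambda^{-1/2}+(N/T)/\lambda$\\
This paper, weak dependence & $\min\{\mu^{-1/2},\ \lambda^{-1/2}+\sqrt{N/T}/\lambda\}$\\
This paper, any stationary serial dependence & $\min\{\mu^{-1/2},\ \lambda^{-1/2}+\sqrt{N}/\lambda\}$\\
\hline
\end{tabular}
\end{center}

We prove three theorems. Theorem \ref{t1} improves \eqref{FL} under weaker assumptions, using an estimator that needs neither $r$ nor $\zeta$. It gives the rate $\iota^{-1/2}$ when the factors are not collinear with their own lags. Theorem \ref{t2} attains this rate with exactly $r$ columns, or any larger number, and involves no unknown matrix such as $M$. Theorem \ref{t3} shows that $\iota^{-1/2}$ is the minimax rate. None of the bounds contains a logarithm or the condition number of $B$ or $H$.

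Several ingredients come from earlier work. Covariance differencing is due to Paulraj and Kailath (1986) and Prasad et al.\ (1988) in array processing. The difference we use is a form of the displacement operator of Kailath, Kung and Morf (1979), and matching shifted subspaces is familiar from Roy and Kailath (1989). Vinogradova, Couillet and Hachem (2015) estimate a Toeplitz noise covariance in the presence of a low-rank signal when both dimensions grow. For i.i.d.\ Gaussian noise and no weights, our rate reduces to the minimax rate of Cai and Zhang (2018). Zhang, Cai and Wu (2022) and Zhou and Chen (2025) remove the diagonal bias caused by heteroskedasticity, and Fortin, Gagliardini and Scaillet (2023) treat short panels with a diagonal serial covariance. Liao et al.\ (2026) show that principal components tolerate over-estimation without weights, for serially independent errors and $N\asymp T$. Lyu and Yuan (2025) use temporal weights to reduce the bias in the estimated loadings when $r$ is known. Projection on characteristics goes back to Fan, Liao and Wang (2016), and Agarwal, Choi and Yuan (2026) treat the projected and residual parts separately in matrix estimation. Our contribution is the rate \eqref{info}, the estimators that attain it, and the proof that it is optimal.

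Section \ref{s2} defines the estimators and states the three theorems. Section \ref{s3} applies them to factor-augmented inference, and Section \ref{s4} discusses the inputs. The proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $A^+$ is the Moore--Penrose inverse, $P_A=AA^+$ and $M_A=I-P_A$. For symmetric matrices, $\lambda_j(A)$ is the $j$th largest eigenvalue, $A_1\preceq A_2$ means that $A_2-A_1$ is positive semidefinite, and scalar functions such as $|A|$ act on the eigenvalues. Limits are taken as $N\to\infty$, with $T$ fixed or growing.

\section{Factor Estimation Using Differenced Projections}\label{s2}

\subsection{The estimators}

Let $W$ have at most $R$ columns. It may have none, in which case $P_W=0$. Fix a lag $1\le\ell<T/2$; the default is $\ell=1$. Let $J_-=(I_{T-\ell},0)$ and $J_+=(0,I_{T-\ell})$ select the first and the last $T-\ell$ periods. For a $T\times T$ matrix $S$, put
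\[
\nabla S=J_-SJ_-'-J_+SJ_+'=(S_{ts}-S_{t+\ell,s+\ell})_{t,s\le T-\ell}.
\]
Then $\nabla S=0$ when $S$ is Toeplitz. Define
\[
D=\frac1T\nabla(X'M_WX),\qquad \Lambda=B'M_WB,\qquad q_z(y)=\frac{y^2}{y+z}\quad(y\ge0,\ z\ge1).
\]
Without noise, $TD=J_-F\Lambda F'J_-'-J_+F\Lambda F'J_+'$. Thus $D$ carries two shifted copies of the factors. Our two estimators reassemble them in different ways.

\emph{The augmented estimator.} Let $\Xi$ contain orthonormal eigenvectors of $D$ for the $\min\{2R,T-\ell\}$ eigenvalues of largest absolute value. Set
\begin{equation}\label{aug}
\widetilde F=\big(\,X'W/N,\ \ J_-'\Xi,\ \ (I-J_-'J_-)J_+'\Xi\,\big).
\end{equation}
The first block is the diversified projection. The second covers periods $1,\dots,T-\ell$, and the third covers the last $\ell$ periods. The rank of $\widetilde F$ is at most $5R$, and at most $3R+1$ when $\ell=1$.

\emph{The spectral estimator.} For $z\ge1$, let $\Psi_z=I+q_z(|D|)$ and
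\begin{equation}\label{K}
K_z=\frac1TX'P_WX+\big(J_-'\Psi_z^{-1}J_-+J_+'\Psi_z^{-1}J_+\big)^{-1}.
\end{equation}
The second term is large in a direction $v$ when both $J_-v$ and $J_+v$ are close to the leading eigenspace of $|D|$. Let $\bar F_k(z)$ contain the $k$ leading eigenvectors of $K_z$.

\subsection{Over-estimating the number of factors}

\begin{ass}\label{a1}
(i) $R\ge r$. (ii) With $S_f=F'F/T$, $\|S_f\|+\|S_f^{-1}\|=O_P(1)$. (iii) $\|P_{(W,B)}U\|=O_P(\sqrt T)$.
\end{ass}

Condition (iii) holds if $R$ is bounded and $\|\E(u_tu_t'\mid W,B)\|\le C$, because then $\E\tr(U'P_{(W,B)}U)\le CT(R+r)$. Hence Assumption \ref{a1} follows from the assumptions under which Fan and Liao prove \eqref{FL}.

\begin{ass}[Noise level]\label{a2}
$\zeta\ge1$ is a deterministic sequence with $\|\nabla(U'U)\|=O_P(T\sqrt\zeta)$.
\end{ass}

Some such sequence always exists, so this assumption only defines $\zeta$. The following lemma gives its value in three cases.

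\begin{lem}\label{l1}
Let $\{u_t\}$ be centered, covariance stationary and independent of $(W,B)$.
\begin{enumerate}
\item[(i)] If $\max_{t,s}\Var(u_t'u_s)\le CN$, one may take $\zeta=N$.
\item[(ii)] Suppose $\mathrm{vec}(U)=\Phi\varepsilon$, where $\|\Phi\|\le C$ and $\varepsilon$ has independent, centered, uniformly sub-Gaussian entries. Then one may take $\zeta=1+N/T$, and Assumption \ref{a1}(iii) holds for all $r\le R\le T$.
\item[(iii)] If the rows of $U$ are i.i.d.\ $\mathcal N(0,\Gamma)$, where $\Gamma$ has unit diagonal and $\|\Gamma\|\le\rho$, one may take $\zeta=1+N\rho/T$.
\end{enumerate}
\end{lem}

The condition in (i) restricts cross-sectional dependence and requires no decay over time. It is weaker than Assumption C.5 of Bai and Ng (2002). For Gaussian noise it follows from $\|\E u_tu_t'\|\le C$.

Collinearity between the factors and their lags is measured by
\[
\kappa_2=\lambda_{\min}\Big(\frac1T\sum_{t=1}^{T-\ell}(f_t',f_{t+\ell}')'(f_t',f_{t+\ell}')\Big).
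\]
The first theorem allows $\kappa_2=0$.

\begin{thm}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and put $\widetilde\cI=B'P_WB+\kappa_2^2\,q_\zeta(\Lambda)$. Then
\begin{equation}\label{dir}
\big\|M_{\widetilde F}F(I+\widetilde\cI)^{1/2}\big\|=O_P(\sqrt T).
\end{equation}
Consequently, with $M=\widetilde F^+F$,
\begin{equation}\label{cover}
\|P_{\widetilde F}P_F-P_F\|+\|P_{\widetilde FM}-P_F\|=O_P\big(\{1+\lambda_{\min}(\widetilde\cI)\}^{-1/2}\big).
\end{equation}
If $\kappa_2^{-1}=O_P(1)$, the right side is $O_P(\iota^{-1/2})$.
\end{thm}

For the bounded weights of Fan and Liao,
\[
\widetilde\cI\succeq B'P_WB=NH'(W'W/N)^{-1}H\succeq cN H'H .
\]
So \eqref{cover} is always at least as fast as \eqref{FL}, and it needs no condition on $H$. Bound \eqref{dir} is finer, since it gives each factor its own rate. The estimator $\widetilde F$ does not use $\zeta$, so it adapts to the unknown serial dependence.

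To interpret $\iota$, rewrite \eqref{info} as $\cI=B'B-\zeta I+\zeta^2(B'M_WB+\zeta I)^{-1}$. This shows that adding weights can only increase $\cI$, and that
\begin{equation}\label{sand}
q_\zeta(B'B)\preceq\cI\preceq B'B,\qquad \iota^{-1/2}\le\min\{1,\ \mu^{-1/2},\ \lambda^{-1/2}+\sqrt\zeta/\lambda\}.
\end{equation}
The last two rows of the table follow from \eqref{sand} and Lemma \ref{l1}. If the noise is not stationary but $\|U\|^2=O_P(N+T)$, one may take $\zeta=(1+N/T)^2$, and \eqref{sand} still gives the better of the first two rows.

\subsection{Estimating the factor space}

The span of $\widetilde F$ contains extra directions, and the matrix $M$ that removes them is unknown, as it is in \eqref{FL}. The spectral estimator needs no such matrix. It uses one more lag. Let
\[
\kappa_3=\lambda_{\min}\Big(\frac1T\sum_{t=\ell+1}^{T-\ell}(f_{t-\ell}',f_t',f_{t+\ell}')'(f_{t-\ell}',f_t',f_{t+\ell}')\Big).
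\]
Passing to a principal submatrix shows that $\kappa_3\le\kappa_2$.

\begin{ass}[Lags]\label{a3}
$\kappa_3^{-1}=O_P(1)$.
\end{ass}

With $\ell=1$, this holds for every fixed $T\ge3r+2$ if $F$ has a density that does not depend on $N$. Indeed, the determinant of the matrix above is a polynomial in $F$, and Step 1 of Section \ref{plb} shows that it is not identically zero. For $T\to\infty$, it holds for any fixed stationary ergodic process with finite variance whose one-step linear prediction error has a nonsingular covariance.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold, and write $\bar F_k=\bar F_k(\zeta)$. Then
\[
\max_{r\le k\le T}\|P_{\bar F_k}P_F-P_F\|=O_P(\iota^{-1/2}),\qquad \|P_{\bar F_r}-P_F\|=O_P(\iota^{-1/2}).
\]
\end{thm}

The proof shows that $K_\zeta$ lies between two constant multiples of $I+F\cI F'/T$ in the semidefinite order. Because this comparison is multiplicative, the noise attached to a strong factor does not mask a weak one. The constants are free of all dimensions, so $r$ and $R$ may grow in Theorems \ref{t1} and \ref{t2}.

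\begin{exm}[Uninformative weights]\label{ex1}
Let the rows of $B$ be $N^{-(1-\alpha)/2}\xi_i'$, where $0<\alpha\le1$ and the $\xi_i$ are i.i.d.\ with a finite nonsingular second moment matrix. Fix $R\ge r\ge2$, and let $W$ be any deterministic diversified weights, such as Hadamard weights. For a unit vector $a$ orthogonal to $\E\xi_i$, we have $\E a'B'P_WBa\le CR$. So $N\nu_{\min}^2(H)=O_P(1)$, and \eqref{FL} gives no consistency.

Theorem \ref{t2} gives the rate $N^{1/2-\alpha}$ in case (i) of Lemma \ref{l1}. For strong factors this is $N^{-1/2}$, already at $T=3r+2$. In case (ii) the rate is $N^{-\alpha/2}+N^{1/2-\alpha}T^{-1/2}$. Consistency then needs only $T\gg N^{1-2\alpha}$, whereas the bound for principal components needs $T\gg N^{1-\alpha}$.
\end{exm}

\begin{exm}[Partly informative weights]
Let $T$ be fixed, $\zeta\asymp N$ and $r=2$. Suppose the first column of $B$ lies in $\spn(W)$ and has squared norm $N^{1/4}$, while the second is orthogonal to $W$ and has squared norm $N$. Then $H$ has rank one, so the rank condition fails. Without the weights $\iota\asymp1$, and Theorem \ref{t3} below rules out uniformly consistent estimation. With the weights $\iota\asymp N^{1/4}$, and the whole factor space is estimated consistently. Thus $\iota^{-1/2}$ can be of smaller order than the minimum in \eqref{sand}.
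\end{exm}

\subsection{Optimality of the rate}

Fix deterministic weights $W$, an $N\times r$ matrix $B_0$ and an integer $1\le\rho\le T$. Let $\mathcal P(W,B_0,\rho)$ be the class of models \eqref{model} with deterministic $(B,F)$ such that
\begin{enumerate}
\item[(a)] $P_WB=P_WB_0$ and $B'B=B_0'B_0$;
\item[(b)] $\frac12I\preceq S_f\preceq2I$, and $\kappa_3\ge1/8$ at lag $\ell=1$;
\item[(c)] the rows of $U$ are i.i.d.\ $\mathcal N(0,\Gamma)$, where $\Gamma$ is Toeplitz with unit diagonal and $\|\Gamma\|\le\rho$.
\end{enumerate}
Here $\rho=1$ is white noise, and $\rho=T$ places no restriction on the serial correlation. With $\zeta=1+N\rho/T$, all members of the class have the same $\iota$.

\begin{thm}\label{t3}
Let $k\ge r$, $T\ge\max\{3r+2,\,r+k+1\}$ and $N\ge2(R+r)$. There is $c>0$, depending only on $(r,k)$, such that for every $W$ with at most $R$ columns, every $B_0$ and every $\rho$,
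\[
\inf_{F^*}\ \sup_{\mathcal P(W,B_0,\rho)}\mathbb P\big(\|P_{F^*}P_F-P_F\|\ge c\,\iota^{-1/2}\big)\ge c .
\]
The infimum is over all estimators $F^*$ of rank at most $k$.
\end{thm}

For bounded $R$, Theorems \ref{t1} and \ref{t2} hold uniformly over this class (Section \ref{pt2}). So $\iota^{-1/2}$ is the minimax rate, and a bounded number of extra factors cannot improve it. In particular, the rate \eqref{FL} is optimal exactly when $1+\mu\asymp\iota$. This is so when the weights capture a fixed share of every direction of the loadings, and then there is nothing to gain.

\begin{remark}
Neither stationarity nor the lag condition can simply be dropped from the fixed-$T$ result. Let $X$ have i.i.d.\ standard normal entries, and take any deterministic $F$ with $S_f=I$. Then $X=BF'+U$ with $B=XF/T$ and $U=XM_F$. These two matrices are independent, and $B'B/N\to I/T$ in probability. So every $F$ is a strong factor matrix for the same data. The noise is stationary exactly when $P_F$ is Toeplitz. That happens when $F$ consists of a sine and a cosine at a Fourier frequency, and in that case $\kappa_2=0$.
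\end{remark}

\subsection{Summary of improvements}

\begin{enumerate}
\item The weights may be informative about all of the factors, some of them, or none.
\item The rate is minimax for each configuration of loadings, including very unequal strengths.
\item Fixed $T$, over-estimation and unknown serial correlation are still allowed, and $r$ and $R$ may grow.
\item Given $r$, the factor space itself is estimated by a feasible procedure.
\end{enumerate}

\section{Application to Factor-Augmented Inference}\label{s3}

Suppose the factors confound the effect $\beta$ of a scalar treatment $g_t$:
\[
y_t=\beta g_t+\alpha_y'f_t+\eta_t,\qquad g_t=\alpha_g'f_t+\varepsilon_t .
\]
Stack the observations as $y$ and $g$, and let $\widehat\beta=(g'M_{\widetilde F}g)^{-1}g'M_{\widetilde F}y$.

\begin{cor}\label{c1}
Let Assumptions \ref{a1} and \ref{a2} hold, with $\kappa_2^{-1}=O_P(1)$ and $\|\alpha_y\|+\|\alpha_g\|\le C$. Let $(\eta_t,\varepsilon_t)$ be i.i.d.\ draws from a fixed centered law, independent of $(X,F,W)$, with finite fourth moments, $\E\eta_t\varepsilon_t=0$ and $\sigma^2=\E\varepsilon_t^2>0$. If $T\to\infty$, $R=o(\sqrt T)$ and $\sqrt T/\iota=o_P(1)$, then
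\[
\sqrt T(\widehat\beta-\beta)\overset d\longrightarrow\mathcal N\big(0,\ \sigma^{-4}\E\eta_t^2\varepsilon_t^2\big).
\]
\end{cor}

The same argument based on \eqref{FL} requires $N\nu_{\min}^2(H)\gg\sqrt T$, which fails in Example \ref{ex1}. In that example, under weak dependence, the corollary applies whenever $T\to\infty$ and $N^{2-4\alpha}\ll T\ll N^{2\alpha}$.

\section{Choices of the Weights, the Lag and the Noise Level}\label{s4}

\subsection{Weights and lag}

Any weights proposed by Fan and Liao can be used. By \eqref{sand}, a bounded number of irrelevant weights does not slow the rate.

The lag $\ell=1$ is not suitable for a dynamic factor model in static form, where $f_t=(h_t',\dots,h_{t-p}')'$. In that case take $\ell=p+1$. Then $(f_{t-\ell},f_t,f_{t+\ell})$ consists of distinct consecutive values of $h_t$, and Assumption \ref{a3} becomes a condition of the same kind on $h_t$. Unit fixed effects correspond to a constant factor, for which $\kappa_2=0$. They can be removed by first-differencing the panel, which preserves stationarity.

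\subsection{Noise level}

Only the spectral estimator uses $\zeta$. The choice $\zeta=N$ is valid under Lemma \ref{l1}(i) whatever the serial dependence. The noise level can also be selected from the data, at the cost of a factor that grows arbitrarily slowly.

Let $R<T$ and $\tau\ge2$. Let $\widehat z$ be the smallest $z\in\{1,2,4,\dots\}$ with $\lambda_{R+1}(K_z)\le\tau$.

\begin{thm}\label{t4}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\tau\to\infty$. Then
\[
\|P_{\bar F_R(\widehat z)}P_F-P_F\|=O_P\big(\sqrt{\tau/\iota}\,\big).
\]
If $R=r$, the same bound holds for $\|P_{\bar F_R(\widehat z)}-P_F\|$.
\end{thm}

\section{Conclusion}

With stationary noise, the part of a panel that is orthogonal to the diversified weights is informative about the factors, even when $T$ is fixed. Using it removes the rank condition and gives the minimax rate for the factor space. Our results concern rates. We do not claim optimal constants, or that $3r+2$ is the smallest number of periods that suffices.

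\appendix
\section{Technical Proofs}

Write $q=q_\zeta$, so that $\cI=B'P_WB+q(\Lambda)$, and put
\begin{gather*}
V=F/\sqrt T,\qquad Q=(J_-V,J_+V),\qquad A=\diag(\Lambda,\Lambda),\qquad \Omega=\diag(I_r,-I_r),\\
\Theta=q(\Lambda)^{1/2},\qquad \gamma=\sqrt{2/T}\,\|P_{(W,B)}U\|,\qquad \delta=\|\nabla(U'U)\|/T+\gamma^2 .
\end{gather*}
Then $\kappa_2=\lambda_{\min}(Q'Q)$, $\|Q\|\le\sqrt2\|V\|$ and $\Omega A=A\Omega$. Under Assumptions \ref{a1} and \ref{a2},
\begin{equation}\label{tight}
\|V\|+\gamma+\delta/\sqrt\zeta=O_P(1).
\end{equation}
We use two elementary facts. First, orthogonal projections satisfy $\|P_1-P_2\|\le1$, and $\|P_1-P_2\|=\|(I-P_1)P_2\|$ when their ranks are equal. Second, for any orthogonal projection $\Pi$ and any $r\times r$ matrix $S\succeq0$,
\begin{equation}\label{conv}
\|\Pi P_F\|=\|\Pi VS_f^{-1/2}\|\le\|\Pi V(I+S)^{1/2}\|\,\{1+\lambda_{\min}(S)\}^{-1/2}\,\|S_f^{-1/2}\| .
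\end{equation}

\subsection{A key proposition}

Both results in this subsection are deterministic.

\begin{lem}\label{dec}
$D=Y\Omega Y'+\Delta$, where $Y=QA^{1/2}+G$, $\|G\|\le\gamma$ and $\|\Delta\|\le\delta$.
\end{lem}

\begin{proof}
Let $O=M_WB(\Lambda^+)^{1/2}$. Then $B'O=\Lambda^{1/2}$, $OO'=P_{M_WB}$ and $M_W=OO'+M_{(W,B)}$. Put $Z=X'O/\sqrt T=V\Lambda^{1/2}+U'O/\sqrt T$. Since $M_{(W,B)}X=M_{(W,B)}U$,
\[
X'M_WX/T=ZZ'+(U'U-U'P_{(W,B)}U)/T .
\]
Apply $\nabla$ and take $Y=(J_-Z,J_+Z)$. The bounds follow from $\|U'O\|\le\|P_{(W,B)}U\|$ and $\|\nabla S\|\le2\|S\|$.
\end{proof}

\begin{prop}\label{key}
Suppose $\zeta\ge1$ and $\max\{\|V\|,\gamma,\delta/\sqrt\zeta,1/\kappa_3\}\le b$. There is a constant $C_b$, depending only on $b$, such that
\[
C_b^{-1}(I+V\cI V')\preceq K_\zeta\preceq C_b(I+V\cI V').
\]
\end{prop}

\begin{proof}
In this proof $C$ denotes constants that depend only on $b$. For positive semidefinite matrices, write $S_1\approx S_2$ if $C^{-1}S_2\preceq S_1\preceq CS_2$. This relation is preserved by sums and by congruences $S\mapsto LSL'$. For positive definite matrices it is also preserved by inverses and, by the L\"owner--Heinz inequality, by square roots. Moreover, for $t>0$,
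\begin{equation}\label{pert}
\|L_1-L_2\|\le C\sqrt t\quad\Longrightarrow\quad tI+L_1L_1'\approx tI+L_2L_2',
\end{equation}
because $\|L_1'x\|^2\le2\|L_2'x\|^2+2C^2t\|x\|^2$, and the same holds with the indices exchanged. Let $D_0=Y\Omega Y'$ and $S=YY'$.

\medskip\noindent\emph{Step 1: $\zeta I+D^2\approx\zeta I+S^2$.}
We have $b^{-1}I\preceq Q'Q\preceq2b^2I$, since $\kappa_2\ge\kappa_3$. By \eqref{pert},
\begin{equation}\label{gram}
I+Y'Y\approx I+A^{1/2}Q'QA^{1/2}\approx I+A .
\end{equation}
Conjugation by $\Omega$ leaves $I+A$ unchanged, so $I+\Omega Y'Y\Omega\approx I+Y'Y$. Multiplying by $Y$ on the left and $Y'$ on the right gives $S+D_0^2\approx S+S^2$. Hence
\[
D_0^2\preceq2C(I+S^2),\qquad S^2\preceq CS+CD_0^2\preceq\tfrac12S^2+\tfrac12C^2I+CD_0^2 .
\]
Thus $I+D_0^2\approx I+S^2$. Add $(\zeta-1)I$ to both sides. Finally, $\zeta I+D^2\approx\zeta I+D_0^2$ by \eqref{pert}, since $\|\Delta\|\le b\sqrt\zeta$.

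\medskip\noindent\emph{Step 2: $\Psi_\zeta\approx I+q(S)$.}
The function $h(y)=(y^{-1/2}+\zeta y^{-1})^{-1}$ preserves $\approx$ on positive definite matrices, with constants free of $\zeta$. For real $x$, using $\zeta\ge1$,
\[
\frac{h(\zeta+x^2)}{1+q(|x|)}=\frac{\zeta+x^2}{\zeta+x^2+|x|}\cdot\frac{|x|+\zeta}{\sqrt{\zeta+x^2}+\zeta}\in\Big[\frac13,1\Big].
\]
By Step 1, $\Psi_\zeta\approx h(\zeta I+D^2)\approx h(\zeta I+S^2)\approx I+q(S)$.

\medskip\noindent\emph{Step 3: $\Psi_\zeta\approx I+Qq(A)Q'$.}
The function $p(y)=(1+\zeta/y)^{-1}$ also preserves $\approx$ on positive definite matrices, and $0<p\le1$. For $y\ge0$,
\begin{equation}\label{pq}
y\,p(1+y)-q(y)=\frac{y\zeta}{(1+y+\zeta)(y+\zeta)}\in[0,1].
\end{equation}
Therefore
\begin{align*}
I+q(S)&\approx I+Sp(I+S)=I+Yp(I+Y'Y)Y' &&\text{by \eqref{pq}}\\
&\approx I+Yp(I+A)Y' &&\text{by \eqref{gram}}\\
&\approx I+QA^{1/2}p(I+A)A^{1/2}Q' &&\text{by \eqref{pert}, as }\|Gp(I+A)^{1/2}\|\le b\\
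&\approx I+Qq(A)Q' &&\text{by \eqref{pq}, as }\|Q\|^2\le2b^2 .
\end{align*}

\medskip\noindent\emph{Step 4: $J_-'\Psi_\zeta^{-1}J_-+J_+'\Psi_\zeta^{-1}J_+\approx(I+V\Theta^2V')^{-1}$.}
For any matrix $L$, the ridge regression identity reads $x'(I+LL')^{-1}x=\min_a\{\|x-La\|^2+\|a\|^2\}$. Define
\begin{align*}
n(v)&=\min_a\{\|v-V\Theta a\|^2+\|a\|^2\},\\
n_\pm(v)&=\min_{a,\bar a}\{\|J_\pm v-J_-V\Theta a-J_+V\Theta\bar a\|^2+\|a\|^2+\|\bar a\|^2\}.
\end{align*}
By Step 3, it suffices to show that $n_-(v)+n_+(v)$ and $n(v)$ are comparable. Taking $\bar a=0$ in $n_-$ and $a=0$ in $n_+$ gives $n_\pm(v)\le n(v)$.

For the converse, write the optimal representations as
\[
J_-v=J_-V\Theta a_1+J_+V\Theta a_2+e^-,\qquad J_+v=J_-V\Theta a_3+J_+V\Theta a_4+e^+ .
\]
For $\ell<t\le T-\ell$, entry $t$ of $J_-v$ and entry $t-\ell$ of $J_+v$ both equal $v_t$. Subtracting them gives
\[
T^{-1/2}\{-f_{t-\ell}'\Theta a_3+f_t'\Theta(a_1-a_4)+f_{t+\ell}'\Theta a_2\}=e^+_{t-\ell}-e^-_t .
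\]
Square and sum over $t$. By the definition of $\kappa_3$,
\[
\|\Theta a_3\|^2+\|\Theta(a_1-a_4)\|^2+\|\Theta a_2\|^2\le2b(\|e^-\|^2+\|e^+\|^2).
\]
The vector $e=v-V\Theta a_1$ satisfies
\[
J_-e=J_+V\Theta a_2+e^-,\qquad J_+e=J_-V\Theta a_3+J_+V\Theta(a_4-a_1)+e^+ .
\]
Since $\ell<T/2$, we get $\|e\|^2\le\|J_-e\|^2+\|J_+e\|^2\le C(\|e^-\|^2+\|e^+\|^2)$. Hence
\[
n(v)\le\|e\|^2+\|a_1\|^2\le C\{n_-(v)+n_+(v)\}.
\]

\medskip\noindent\emph{Step 5: conclusion.}
By Step 4, $K_\zeta\approx X'P_WX/T+I+Vq(\Lambda)V'$. Also $\|X'P_W/\sqrt T-VB'P_W\|\le\gamma$, so \eqref{pert} gives $I+X'P_WX/T\approx I+VB'P_WBV'$. Adding $Vq(\Lambda)V'$ to both sides completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\emph{Step 1: the leading eigenvectors of $D$.} We claim that
\begin{equation}\label{claim}
\kappa_2\|M_\Xi Qq(A)^{1/2}\|\le4\|Q\|(\delta+\gamma^2)/\sqrt\zeta+\|Q\|^2\gamma .
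\end{equation}
If $M_\Xi=0$ there is nothing to prove. Otherwise, let $x$ be a unit vector with $\Xi'x=0$. The matrix $Y\Omega Y'$ has rank at most $2R$. By Lemma \ref{dec} and Weyl's inequality, the $(2R+1)$th singular value of $D$ is at most $\delta$. So $\|Dx\|\le\delta$ and $\|Y\Omega Y'x\|\le2\delta$.

Put $w=Y'x$ and $s=\|A^{1/2}w\|$. From $\|w\|^2=x'Yw\le\|Q\|s+\gamma\|w\|$ we obtain $\|w\|^2\le2\|Q\|s+\gamma^2$. Since $Y\Omega w=Q\Omega A^{1/2}w+G\Omega w$,
\[
\sqrt{\kappa_2}\,s\le2\delta+\gamma\|w\|\le2\delta+\gamma^2+\gamma\sqrt{2\|Q\|s}.
\]
Multiply by $\sqrt{\kappa_2}\le\|Q\|$, and use $\gamma\sqrt{2\|Q\|\kappa_2s}\le\kappa_2s/2+\|Q\|\gamma^2$. This gives $\kappa_2s\le4\|Q\|(\delta+\gamma^2)$. Finally, $A^{1/2}Q'x=w-G'x$, so
\[
\|q(A)^{1/2}Q'x\|=\|(A+\zeta I)^{-1/2}A^{1/2}(w-G'x)\|\le s/\sqrt\zeta+\gamma .
\]
This proves \eqref{claim}. Since $Qq(A)^{1/2}=(J_-V\Theta,J_+V\Theta)$, it follows from \eqref{tight} that $\kappa_2\|M_\Xi J_\pm V\Theta\|=O_P(1)$.

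\medskip\noindent\emph{Step 2: joining the two copies.} Since $\ell<T/2$, every $v\in\mathbb R^T$ satisfies
\[
v=J_-'J_-v+(I-J_-'J_-)J_+'J_+v .
\]
Replacing $J_\pm v$ by $P_\Xi J_\pm v$ on the right gives a vector in $\spn(\widetilde F)$. Therefore $\|M_{\widetilde F}v\|\le\|M_\Xi J_-v\|+\|M_\Xi J_+v\|$, and Step 1 gives $\kappa_2\|M_{\widetilde F}V\Theta\|=O_P(1)$.

\medskip\noindent\emph{Step 3: conclusion.} Since $M_{\widetilde F}X'P_W=0$, we have $\|M_{\widetilde F}VB'P_W\|\le\gamma$. Hence
\[
\|M_{\widetilde F}V(I+\widetilde\cI)^{1/2}\|^2\le\|V\|^2+\gamma^2+\kappa_2^2\|M_{\widetilde F}V\Theta\|^2=O_P(1),
\]
which is \eqref{dir}. By \eqref{conv}, $e=\|M_{\widetilde F}P_F\|$ has the order stated in \eqref{cover}.

Next, $\widetilde FM=P_{\widetilde F}F$. If $e<1$, this matrix has rank $r$, and every unit vector in $\spn(F)$ is within $e$ of its span. So $\|P_{\widetilde FM}-P_F\|\le e$. The same inequality is trivial if $e=1$. The last claim of the theorem follows from $\widetilde\cI\succeq\min\{1,\kappa_2^2\}\cI$. \qed

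\subsection{Proof of Theorem \ref{t2}}\label{pt2}

By \eqref{tight} and Assumption \ref{a3}, the hypothesis of Proposition \ref{key} holds with probability arbitrarily close to one when $b$ is large. On that event,
\[
\lambda_{r+1}(K_\zeta)\le C_b\,\lambda_{r+1}(I+V\cI V')=C_b .
\]
For $k\ge r$ and $\Pi=M_{\bar F_k}$, it follows that $\Pi V\cI V'\Pi\preceq C_b\Pi K_\zeta\Pi\preceq C_b^2I$. Thus $\|\Pi V(I+\cI)^{1/2}\|^2\le b^2+C_b^2$ for all $k\ge r$, and \eqref{conv} gives the first bound. For $k=r$ the ranks are equal, which gives the second. \qed

\medskip
The proofs of Theorems \ref{t1} and \ref{t2} use the noise only through $\gamma$ and $\delta$. On $\mathcal P(W,B_0,\rho)$ we have $\E\gamma^2\le2(R+r)$ and, by Section \ref{pl1}, $\E\delta\le C\sqrt\zeta+2(R+r)$. Markov's inequality and condition (b) therefore make both theorems uniform over these classes for bounded $R$.

\subsection{Proof of Theorem \ref{t3}}\label{plb}

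We put a prior on a subclass and adapt the van Trees argument (Gill and Levit, 1995) to estimators with extra columns. Constants depend only on $(r,k)$. Rotating the loadings and factors together, we may assume that $\Lambda=B_0'M_WB_0=\diag(\lambda_1,\dots,\lambda_r)$. Let $a$ be a unit vector with $1+a'\cI a=\iota$.

\medskip\noindent\emph{Step 1: the subclass.}
Let $m_0=\max\{3r+2,r+k+1\}$ and $m=\max\{m_0,\lceil T/\rho\rceil\}$. Then
\begin{equation}\label{m}
m\le T,\qquad \lceil T/m\rceil\le\rho,\qquad m\le m_0T/\rho .
\end{equation}
Let $L$ be the $T\times m$ matrix with $L_{tj}=1\{t\equiv j \bmod m\}$. The matrix $L'L$ is diagonal with entries $\lfloor T/m\rfloor$ or $\lceil T/m\rceil$. These lie in $[T/(2m),2T/m]$, and their ratio is at most two. Take $U=U^0L'$, where $U^0$ is $N\times m$ with i.i.d.\ standard normal entries. Then $\Gamma=LL'$ satisfies (c).

Let $V_0$ be the $m\times r$ matrix whose $j$th column is the normalized indicator of
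\[
\{3(j+ri):0\le i<\lfloor(m-2)/(3r)\rfloor\}.
\]
For $\theta\perp\spn(V_0)$ with $\|\theta\|\le1/4$, put
\[
v_\theta=\frac{V_0a+\theta}{\sqrt{1+\|\theta\|^2}},\qquad V_\theta=V_0(I-aa')+v_\theta a',\qquad F=\sqrt m\,LV_\theta .
\]
Then $V_\theta'V_\theta=I$ and $\|V_\theta-V_0\|\le1/4$. In particular, $\frac12I\preceq S_f\preceq2I$.

Form an $(m-2)\times3r$ matrix by placing rows $t-1$, $t$ and $t+1$ of $V_\theta$ side by side, for $2\le t\le m-1$. At $\theta=0$ its columns are unit vectors with disjoint supports. So its smallest singular value is at least $1-\sqrt3/4\ge1/2$ for every $\theta$ considered. Summing over the complete periods gives $\kappa_3\ge\lfloor T/m\rfloor m/(4T)\ge1/8$. Thus (b) holds.

Let $W_\perp$ be an $N\times n$ orthonormal basis of $\spn(W)^\perp$, and note that $n-r\ge N/2$. Take
\[
B=P_WB_0+W_\perp O\Lambda^{1/2},
\]
where $O$ is uniformly distributed over $n\times r$ matrices with orthonormal columns. Every such $B$ satisfies (a).

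We have $X=X^0L'$ with $X^0=\sqrt m\,BV_\theta'+U^0$. Given $\theta$, the data are therefore equivalent to the two independent matrices
\[
X_1=P_WX^0,\qquad X_2=W_\perp'X^0=O\Sigma V_\theta'+W_\perp'U^0,
\]
where $\Sigma=(m\Lambda)^{1/2}=\diag(s_1,\dots,s_r)$.

\medskip\noindent\emph{Step 2: the Fisher information for each coordinate of $\theta$ is at most $Cm\iota$.}
Use orthonormal coordinates for $\theta$, and integrate out $O$. A partial derivative of $V_\theta$ has the form $\dot va'$, where $\|\dot v\|\le1$ and $V_\theta'\dot v=0$. The block $X_1$ is a Gaussian location model and contributes at most $m\,a'B_0'P_WB_0a$.

Let $Z=X_2V_\theta$, which equals $O\Sigma$ plus standard Gaussian noise. Relative to the standard Gaussian law, $X_2$ has density $\E_O\exp\{\tr(Z'O\Sigma)-\tr(\Sigma^2)/2\}$. Its score is therefore
\[
(X_2\dot v)'\widehat O\Sigma a,\qquad \widehat O=\E(O\mid Z).
\]
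The vector $X_2\dot v=W_\perp'U^0\dot v$ is $\mathcal N(0,\|\dot v\|^2I)$ and independent of $Z$. So $X_2$ contributes at most $a'\Sigma\,\E(\widehat O'\widehat O)\,\Sigma a$. The law of $(O,Z)$ is unchanged if the same column of both matrices changes sign. Hence $\E(\widehat O'\widehat O)$ is diagonal.

Write $o_j$, $\widehat o_j$ and $z_j$ for the $j$th columns. Let $\Pi_j$ project on the orthogonal complement of the other columns of $O$, a space of dimension $n-r+1$. Given $Z$ and those columns, $o_j$ has density proportional to $\exp(s_jz_j'o)$ on the unit sphere of this space. Its mean is parallel to $\Pi_jz_j$. With $\omega=s_j\|\Pi_jz_j\|$, integration by parts shows that the length of the mean is
\[
\frac{\int_{-1}^1te^{\omega t}(1-t^2)^{(n-r-2)/2}dt}{\int_{-1}^1e^{\omega t}(1-t^2)^{(n-r-2)/2}dt}
=\frac{\omega}{n-r}\cdot\frac{\int_{-1}^1e^{\omega t}(1-t^2)^{(n-r)/2}dt}{\int_{-1}^1e^{\omega t}(1-t^2)^{(n-r-2)/2}dt}\le\frac{2\omega}N .
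\]
Also $\E\|\Pi_jz_j\|^2\le s_j^2+N$. Put $x_j=s_j^2/N$. By Jensen's inequality,
\[
\E\|\widehat o_j\|^2\le\min\{1,\,4x_j(1+x_j)\}\le\frac{16x_j}{1+x_j}.
\]
By \eqref{m}, $N/m\ge(\zeta-1)/m_0$. Treating $\lambda_j\le1$ and $\lambda_j>1$ separately gives
\[
s_j^2\,\E\|\widehat o_j\|^2\le\frac{16m\lambda_j^2}{\lambda_j+N/m}\le16m_0m\{1+2q(\lambda_j)\}.
\]
The two blocks together contribute at most $Cm(1+a'\cI a)=Cm\iota$.

\medskip\noindent\emph{Step 3: reduction of the loss.}
Given $F^*$, let $\widehat\Pi$ project on the orthogonal complement of $\spn(V_0,L^+F^*)$ in $\mathbb R^m$. Its range lies in $\spn(V_0)^\perp$, and $\tr\widehat\Pi\ge m-r-k\ge m/m_0$. For every $w\in\spn(F^*)$,
\[
\|Lv_\theta-w\|\ge\|L(v_\theta-L^+w)\|\ge\lambda_{\min}^{1/2}(L'L)\,\|\widehat\Pi v_\theta\| .
\]
Since $Lv_\theta\in\spn(F)$ and $\|Lv_\theta\|^2\le2\lambda_{\min}(L'L)$,
\begin{equation}\label{red}
\|P_{F^*}P_F-P_F\|\ge\|\widehat\Pi v_\theta\|/\sqrt2\ge\|\widehat\Pi\theta\|/2 .
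\end{equation}

\medskip\noindent\emph{Step 4: integration by parts in $\theta$.}
Let $d=m-r$ and $h=(16d\iota)^{-1/2}$. Give the $d$ coordinates of $\theta$ independent priors with density $h^{-1}\cos^2\{\pi t/(2h)\}$ on $[-h,h]$. Each has Fisher information $\pi^2/h^2$, and $\|\theta\|^2\le1/(16\iota)$.

Let $p$ be the joint density of $\theta$ and the data. By Step 2,
\[
\E\|\partial_\theta\log p\|^2\le d(Cm\iota+16\pi^2d\iota)\le Cm^2\iota .
\]
The projection $\widehat\Pi$ depends only on the data, and the prior vanishes on the boundary of its support. Integration by parts therefore gives
\[
\E\big[(\widehat\Pi\theta)'\partial_\theta\log p\big]=-\E\tr\widehat\Pi\le-m/m_0 .
\]
By the Cauchy--Schwarz inequality, $\E\|\widehat\Pi\theta\|^2\ge c_1/\iota$ for some $c_1>0$. Since $\|\widehat\Pi\theta\|^2\le1/(16\iota)$, it follows that
\[
\mathbb P\{\|\widehat\Pi\theta\|^2\ge c_1/(2\iota)\}\ge8c_1 .
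\]
The supremum over the class is at least the average over $(\theta,O)$, so \eqref{red} proves the theorem. \qed

\subsection{Proof of Lemma \ref{l1}}\label{pl1}

By stationarity, $\E U'U$ is Toeplitz. Hence $\|\nabla(U'U)\|\le2\|U'U-\E U'U\|$.

(i) The expected squared Frobenius norm of $U'U-\E U'U$ is at most $CNT^2$.

(ii) Let $P$ be a fixed projection of rank $d$, and let $v\in\mathbb R^T$ be a unit vector. Then $PUv=(v'\otimes P)\Phi\varepsilon$, and the matrix $(v'\otimes P)\Phi$ has rank at most $d$ and norm at most $C$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives, for $x>0$,
\[
\mathbb P\Big\{\big|\|PUv\|^2-\E\|PUv\|^2\big|>C(\sqrt{dx}+x)\Big\}\le2e^{-x}.
\]
Take $x$ to be a large multiple of $T$, and use a $1/4$-net of the unit sphere with at most $9^T$ points. This gives $\|U'PU-\E U'PU\|=O_P(\sqrt{dT}+T)$, uniformly in $P$. The choice $P=I$ gives the value of $\zeta$. For the second claim, condition on $(W,B)$, take $P=P_{(W,B)}$, and use $\|\E U'PU\|\le Cd\le2CT$.

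(iii) Koltchinskii and Lounici (2017, Theorem 4) show that a matrix with $N$ i.i.d.\ $\mathcal N(0,\Gamma)$ rows satisfies
\[
\E\|U'U-N\Gamma\|\le C\big\{(N\|\Gamma\|\tr\Gamma)^{1/2}+\tr\Gamma\big\}
\]
for an absolute constant $C$. Here $\tr\Gamma=T$, so the right side is at most $2CT\sqrt{1+N\rho/T}$. \qed

\subsection{Proof of Corollary \ref{c1}}

Write $\Pi=M_{\widetilde F}$. By Theorem \ref{t1}, $\|\Pi F\|^2=O_P(T/\iota)=o_P(\sqrt T)$. Conditioning on $(X,F,W)$ shows that $\varepsilon'\Pi F\alpha_y$, $\varepsilon'\Pi F\alpha_g$ and $\eta'\Pi F\alpha_g$ are $O_P(\|\Pi F\|)$. It also shows that $\|P_{\widetilde F}\varepsilon\|^2+\|P_{\widetilde F}\eta\|^2=O_P(R)$. Therefore
\[
g'\Pi g/T=\sigma^2+o_P(1),\qquad g'\Pi(y-\beta g)=\varepsilon'\eta+o_P(\sqrt T).
\]
The central limit theorem for $\varepsilon'\eta/\sqrt T$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t4}}

As $z\to\infty$, $K_z$ converges to $X'P_WX/T+(J_-'J_-+J_+'J_+)^{-1}$. The $(R+1)$th eigenvalue of this limit is at most one, so $\widehat z$ exists. Moreover $\Psi_z$, and hence $K_z$, decreases in $z$ in the semidefinite order.

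Let $z^*$ be the power of two in $[\zeta,2\zeta)$. Assumption \ref{a2} holds with $z^*$ in place of $\zeta$, and $q_{z^*}\ge q_\zeta/2$. By Proposition \ref{key}, with probability arbitrarily close to one,
\[
\lambda_{R+1}(K_{z^*})\le C_b,\qquad V\cI V'\preceq2C_bK_{z^*}.
\]
On this event $\widehat z\le z^*$ once $\tau\ge C_b$, so $K_{z^*}\preceq K_{\widehat z}$. With $\Pi=M_{\bar F_R(\widehat z)}$, we obtain
\[
\Pi V\cI V'\Pi\preceq2C_b\Pi K_{\widehat z}\Pi\preceq2C_b\tau I .
\]
Now apply \eqref{conv}. For $R=r$, use the equality of the ranks. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agarwal, A., Choi, J. and Yuan, M. (2026). Flexible matrix estimation with side information. arXiv:2603.24833.
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
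\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{J. Econometrics} 235, 1893--1916.
\item Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46, 60--89.
\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117, 909--924. arXiv:1908.01252.
\item Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. \emph{Ann. Statist.} 44, 219--254.
\item Fortin, A.-P., Gagliardini, P. and Scaillet, O. (2023). Latent factor analysis in short panels. Working paper.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
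\item Kailath, T., Kung, S.-Y. and Morf, M. (1979). Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68, 395--407.
\item Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.
\item Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.
\item Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.
\item Paulraj, A. and Kailath, T. (1986). Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields. \emph{IEEE Trans. Acoust. Speech Signal Process.} 34, 13--20.
\item Prasad, S., Williams, R. T., Mahalanabis, A. K. and Sibul, L. H. (1988). A transform-based covariance differencing approach for some classes of parameter estimation problems. \emph{IEEE Trans. Acoust. Speech Signal Process.} 36, 631--641.
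\item Roy, R. and Kailath, T. (1989). ESPRIT: estimation of signal parameters via rotational invariance techniques. \emph{IEEE Trans. Acoust. Speech Signal Process.} 37, 984--995.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.\ 82.
\item Vinogradova, J., Couillet, R. and Hachem, W. (2015). Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection. \emph{IEEE Trans. Signal Process.} 63. arXiv:1403.1243.
\item Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50, 53--80.
\item Zhou, Y. and Chen, Y. (2025). Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. \emph{Ann. Statist.} 53. arXiv:2303.06198.
\end{list}}

\end{document}
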